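# A SHORT PROOF OF THE BROWDER–PETRYSHYN CRITERION IN UNIFORMLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Throughout this note, $X$ is a uniformly convex Banach space and $T:X\to X$ is nonexpansive, i.e. $\|Tx-Ty\|\le\|x-y\|$ for all $x$ and $y$. Given $f$ in $X$, Browder and Petryshyn [2, Theorem 1] showed that the equation

$$u-Tu=f \tag{1}$$

is solvable exactly when the Picard iterates

$$x_{n+1}=Tx_n+f \tag{2}$$

remain bounded. There are three principal ways of producing the solution.

(a) The proof in [2] constructs an invariant bounded closed convex set, by a device credited there to Belluce and Kirk. It then quotes the fixed point theorem of Browder [1], Göhde [8] and Kirk [10], which contains the difficulty. Later proofs of that theorem use approximate fixed points (Goebel [6]) or an ordering principle (Jachymski [9]).

(b) The shortest proof known to us uses Edelstein's asymptotic center [4]. One shows that $\limsup_n\|x-x_n\|$ attains its infimum at exactly one point $x$, which must then be a solution.

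(c) Lifshitz [12] (see [7, Chapter 16]) treats the wider class of uniformly Lipschitzian mappings. He considers the infimum $\rho(x)$ of the radii of those balls about $x$ which contain an orbit. By covering the intersection of two balls with a smaller ball, he finds a Cauchy sequence along which $\rho$ decreases geometrically.

We give a proof in which nothing is minimized. It uses the definition of uniform convexity for one value of $\varepsilon$, and a geometric series. The idea of shrinking a ball which contains an orbit is Lifshitz's, and our proof is a simplification of (c) for nonexpansive mappings. The point is that the radii can be prescribed in advance, so that $\rho$ is not needed. The resulting recursion also yields a strongly convergent approximation process, each stage of which is finite.

Write $B(x,r)$ for the closed ball with center $x$ and radius $r>0$. Uniform convexity, with $\varepsilon=1/2$, gives $\delta>0$ such that $\|a+b\|/2\le1-\delta$ whenever $\|a\|,\|b\|\le1$ and $\|a-b\|\ge1/2$. Fix $q=\max(1/2,\,1-\delta)<1$. Taking $a=(w-x)/r$ and $b=(w-z)/r$ for $w$ in $B(x,r)\cap B(z,r)$, we have

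$$B(x,r)\cap B(z,r)\subset B\Big(\frac{x+z}{2},\,qr\Big)\qquad\text{if }\ \|x-z\|>qr. \tag{3}$$

**THEOREM 1** (Browder–Petryshyn). *Suppose that $X$ is a uniformly convex Banach space, $T:X\to X$ is nonexpansive, and $f$, $x_0$ are arbitrary points of $X$. Then (1) is solvable if and only if the sequence (2) is bounded.*

**PROOF OF THEOREM 1.** The solutions of (1) are the fixed points of the nonexpansive mapping $Sx=Tx+f$. If $Su=u$, then $\|x_n-u\|\le\|x_0-u\|$ for all $n$, so (2) is bounded.

For the converse, call $\{y,Sy,S^2y,\dots\}$ the *orbit* of $y$. Suppose that a ball $B(x,r)$ contains an orbit $O$. For each $k\ge0$, the set $S^kO$ is an orbit contained in $O$, and $S^k$ is nonexpansive. Hence

$$S^kO\subset B(x,r)\cap B(S^kx,r),\qquad\text{and so}\qquad\|x-S^kx\|\le2r. \tag{4}$$

It follows that

$$B\Big(\frac{x+S^kx}{2},\,qr\Big)\ \text{ contains an orbit for some }k\ge0. \tag{5}$$

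Indeed, if the orbit of $x$ stays in $B(x,qr)$, take $k=0$. Otherwise take the first $k$ with $\|x-S^kx\|>qr$; the ball then contains $S^kO$ by (3) and (4).

Now let the sequence (2), which is the orbit of $x_0$, lie in $B(x_0,r)$. Starting from $u_0=x_0$, repeated use of (5) gives points $u_{j+1}=\frac12(u_j+S^{k_j}u_j)$ such that each ball $B(u_j,q^jr)$ contains an orbit. By (4),

$$\|u_{j+1}-u_j\|\le q^jr,\qquad\|u_j-Su_j\|\le2q^jr.$$

By the first inequality $u_j$ converges to a point $u$, and by the second $Su=u$. q.e.d.

**REMARK.** If $S$ is only a nonexpansive self-mapping of a closed convex set $C$ containing $x_0$, all the centers and orbits above lie in $C$. The same lines therefore prove the Browder–Göhde–Kirk theorem for uniformly convex spaces.

**REMARK.** Proof (b) can also be written briefly, and the saving over it lies in the ingredients more than in the number of lines. It needs an upper limit, an infimum, and the existence and uniqueness of a minimizer. Existence comes either from weak compactness or from applying uniform convexity, for every $\varepsilon$, to a minimizing sequence. None of these steps occurs above.

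From (c) we have removed the function $\rho$, the identification of its zeros, the choice of nearly optimal orbits, and the tolerance in the radii which that choice requires. The case $k=0$ of (5) replaces them.

**REMARK.** The proof asks strictly less of the norm than (b) does. On $l^2$, with its usual norm $|\cdot|$ and basis $\{e_i\}$, put

$$\|x\|=\max\big(|x|,\ c\,|\langle x,e_1\rangle|\big),\qquad 1<c<\sqrt5/2,$$

and let $q=2c/\sqrt5$. If $\|a\|,\|b\|\le1$ and $\|a-b\|>q$, the parallelogram law gives

$$\Big\|\frac{a+b}{2}\Big\|^2\le c^2-\frac{q^2}{4}=q^2.$$

So (3) holds, and our proof applies unchanged. Yet for $S=-I$ and $x_0=e_1/c$, every sufficiently small multiple of $e_2$ gives $\limsup_n\|x-x_n\|$ its least value $1$, while only $0$ is fixed. The existence of fixed points under such weakened convexity is known; see Downing and Turett [3] for its relation to Lifshitz's condition and its stability under renorming.

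The choice of $k$ in (5) depends on a whole orbit. We next show that the search may be cut off.

**DEFINITION 1.** Given $x_0$ in $X$, $r>0$ and an integer $N\ge1$, put

$$u_0^N=x_0,\qquad u_{j+1}^N=\tfrac12\big(u_j^N+S^ku_j^N\big),$$

where $k$ is the least integer in $\{1,\dots,N\}$ with $\|u_j^N-S^ku_j^N\|>q^{j+1}r$, and $k=0$ if there is none. Set $w_N=u_N^N$. This point is found with at most $N^2$ evaluations of $T$.

**THEOREM 2.** *Under the hypotheses of Theorem 1, let $q$ be the constant fixed before (3), and suppose that the sequence (2) lies in $B(x_0,r)$. Then the points $w_N$ of Definition 1 converge strongly to a solution of (1).*

**PROOF OF THEOREM 2.** Let $u_j$, $k_j$ and $u$ be as in the proof of Theorem 1. Fix $j$, and choose $y$ whose orbit lies in $B(u_j,q^jr)$. As in the device of Belluce and Kirk mentioned in (a), consider

$$K=\{x\in X:\ \|x-S^ny\|\le q^jr\ \text{ for all sufficiently large }n\}.$$

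This set contains $u_j$, is convex, is mapped into itself by $S$, and has diameter at most $2q^jr$. It therefore contains $u_i$ for every $i\ge j$, so $u$ lies in its closure.

If $N\ge\max(j,k_0,\dots,k_{j-1})$, the cutoff does not affect the first $j$ steps, and $u_j^N=u_j$. The remaining steps stay in $K$, so $w_N\in K$ and $\|w_N-u\|\le2q^jr$. Since $j$ was arbitrary, $w_N\to u$. q.e.d.

**REMARK.** Taking $k=1$ at every step gives the iteration of Krasnoselskii [11], which may fail to converge strongly even in Hilbert space (Genel and Lindenstrauss [5]). Averages with prescribed higher powers were used by Schu [14]. We claim no rate in $N$ in Theorem 2, since we have no bound on the $k_j$. Neumann [13] has shown that in infinite dimensions a computable nonexpansive mapping can have fixed points without having a computable one.
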